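\documentclass[11pt]{article}

\usepackage{mathpazo}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{color}
\usepackage{empheq}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\definecolor{myblue}{rgb}{.9, .9, 1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\scal}[2]{\langle {#1},{#2} \rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
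\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{The Douglas--Rachford algorithm\\ for an affine subspace and a finite set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Dao and Lindstrom showed that the Douglas--Rachford algorithm for a hyperplane and two points on opposite sides of it cycles exactly when the distances of the points to the hyperplane are commensurable. We extend this theorem to any affine subspace of positive dimension and any finite set. The iterates are bounded once a linear drift is removed, and the drift vanishes precisely when the subspace meets the convex hull of the set. The corrected iterates cycle from every starting point, however the points are moved parallel to the subspace, if and only if a certain polytope of barycentric coordinates has rational vertices. We also settle the irrational case for a hyperplane and a doubleton: there is a single attractor, it is reached in finitely many steps, and on it the iterates have a closed form. With three points this is no longer true, and with finitely many points the algorithm reproduces every interval translation map.
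\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary: 47H10, 49M27; Secondary: 37E05, 37E10, 65K05, 90C26.

\noindent{\bfseries Keywords:}
affine subspace, closed-form expressions, cycling, Douglas--Rachford algorithm, finite set, interval translation map, rational polytope, rotation
}

\section{Introduction}
\label{s:intro}

The Douglas--Rachford (DR) algorithm \cite{DR56,LM79} looks for a point common to two sets by averaging reflections. For convex sets there is a mature theory, which covers disjoint sets as well \cite{BCL04}. The algorithm is also a successful heuristic when one of the sets is finite \cite{ERT07}, but much less has been proved in that case; see the survey \cite{LS18}. A limit cycle for a line and three points appears in \cite[Remark~6]{BN14}. Halfspaces are treated in \cite{ABT16}, and finite sets lying on one side of a hyperplane in \cite[Theorem~7.5]{BD17}.

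The closest earlier work is that of Bauschke, Dao and Lindstrom \cite{BDL19}. For a hyperplane $A$ strictly separating two points $b_1$ and $b_2$, they proved that the algorithm cycles from every starting point if and only if $d_A(b_1)/d_A(b_2)$ is rational \cite[Theorem~4.1]{BDL19}. They found closed forms for the iterates under one restriction on the two points and another on the starting point \cite[Theorem~5.1]{BDL19}. For larger finite sets with points on both sides of a hyperplane, they proved boundedness.

Our \emph{aim} is to remove these restrictions. We prove a \emph{rationality criterion for cycling} that holds for any number of points and in any codimension (Theorem~\ref{t:cycling}). It contains \cite[Theorem~4.1]{BDL19}, and it shows that for rational data the algorithm cycles exactly when the convex relaxation is feasible. We then obtain eventual \emph{closed-form expressions} for every doubleton with an irrational ratio and every starting point (Theorem~\ref{t:closed}). Finally, we show that finite sets produce arbitrary interval translation maps (Theorem~\ref{t:universal}), which marks the limits of both results. Our tools include the perceptron cycling theorem \cite{BL70} and ideas from the theory of piecewise translations \cite{BK95,SIA05,ANST10,Vol17}; these are credited where they are used.

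Section~\ref{s:setup} fixes the notation, and Section~\ref{s:bounded} establishes boundedness up to a drift. The cycling criterion is proved in Section~\ref{s:cycling}. Section~\ref{s:closed} is devoted to doubletons and Section~\ref{s:three} to three or more points. Section~\ref{s:conclusion} sums up.

\section{The set up}
\label{s:setup}

In what follows, $X$ is a Euclidean space,
\begin{empheq}[box=\mybluebox]{equation}
\text{$A$ is an affine subspace of $X$}
\quad\text{and}\quad
B=\{b_1,\dots,b_m\}\subseteq X,
\end{empheq}
where the $b_i$ are distinct. For a nonempty closed set $C$, we write $d_C$, $P_C$ and $R_C:=2P_C-\Id$ for its distance function, projector and reflector. We put $\NN:=\{0,1,\dots\}$ and $\NN^*:=\NN\setminus\{0\}$. Translating all the data, we assume that
\begin{empheq}[box=\mybluebox]{equation}
0\in A,\quad\text{and we set}\quad Q:=\Id-P_A=P_{A^\perp}.
\end{empheq}
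The DR operator is then $\tfrac12(\Id+R_BR_A)=Q+P_BR_A$. The \emph{DR sequence} for $(A,B)$ with starting point $x_0\in X$ is given by
\begin{empheq}[box=\mybluebox]{equation}
\label{e:DR}
(\forall\nnn)\quad x_{n+1}=Qx_n+b_{k(n+1)},
\end{empheq}
where $k(n+1)$ is the largest index $j$ that minimizes
\begin{equation}
\label{e:cost}
\|b_j-R_Ax_n\|^2=\|P_A(b_j-x_n)\|^2+\|Qb_j+Qx_n\|^2.
\end{equation}
A sequence \emph{cycles} if it is periodic from some index on. A rule for ties is needed in any statement about cycling: for $X=\RR$, $A=\{0\}$, $B=\{-1,1\}$ and $x_0=0$, every second step is a tie, and these ties could be broken aperiodically.

The central objects of this paper are
\begin{empheq}[box=\mybluebox]{equation}
v:=P_{\conv QB}\,0,\quad w_i:=Qb_i-v,\quad
\Pi:=\menge{\lambda\in\RR_+^m}{\textstyle\sum_i\lambda_i=1,\ \sum_i\lambda_iw_i=0}.
\end{empheq}
Thus $\Pi$ is a nonempty polytope. It consists of the weights $\lambda$ for which $\sum_i\lambda_ib_i$ is a point of $\conv B$ nearest to $A$. Moreover, $v=0$ if and only if $A\cap\conv B\neq\varnothing$. We also set
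\begin{empheq}[box=\mybluebox]{equation}
J:=\menge{i}{(\exists\lambda\in\Pi)\ \lambda_i>0}
\quad\text{and}\quad z_n:=x_n-nv.
\end{empheq}
A \emph{slide} of $B$ is a set of distinct points $b_1',\dots,b_m'$ such that $b_i'-b_i\in A$ for every $i$. All slides of $B$ have the same $v$, $w_i$, $\Pi$ and $J$.

\begin{lemma}
\label{l:basic}
The following hold for every $\nnn$:
\begin{enumerate}
\item\label{l:basic_v}
$\scal{v}{w_i}\geq0$ for every $i$, with equality if $i\in J$.
\item\label{l:basic_z}
$P_Az_{n+1}=P_Ab_{k(n+1)}$ and $Qz_{n+1}=Qz_n+w_{k(n+1)}$.
\item\label{l:basic_k}
$k(n+1)$ is the largest index $j$ that minimizes
\begin{equation}
\label{e:cost2}
\|P_A(b_j-z_n)\|^2+\|w_j+Qz_n\|^2+2(n+1)\scal{v}{w_j}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:basic_v}: The inequality is the variational characterization of the projection $v$. The equality follows because $\sum_i\lambda_i\scal{v}{w_i}=0$ for $\lambda\in\Pi$.

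\ref{l:basic_z}: Use \eqref{e:DR} and $v\in A^\perp$.

\ref{l:basic_k}: Since $Qb_j+Qx_n=w_j+Qz_n+(n+1)v$, the difference between \eqref{e:cost} and \eqref{e:cost2} does not depend on $j$.
\end{proof}

\section{Affine subspace and finitely many points: boundedness}
\label{s:bounded}

The next lemma is a form of the perceptron cycling theorem, which goes back to Efron, to Minsky and Papert, and to Block and Levin \cite{BL70}. It was used for a similar purpose in the analysis of herding \cite{GCMW10}. We include a proof of the version we need.

\begin{lemma}
\label{l:perceptron}
Let $F\subseteq X$ be finite and let $C\geq0$. Call $(y_0,\dots,y_n)$ a \emph{chain} if $y_{j+1}-y_j\in F$ and $\scal{y_j}{y_{j+1}-y_j}\leq C$ for all $j<n$. Then there exists $M\geq0$ such that every chain satisfies $\|y_n\|^2\leq\|y_0\|^2+M$.
\end{lemma}
\begin{proof}
We use induction on the cardinality of $F$, the empty set being trivial. Let $M'$ be a constant that works for all proper subsets of $F$. The component of a chain orthogonal to $\spn F$ is constant, so we may assume that $X=\spn F$.

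We claim that there exists $R\geq 0$ with the following property: if a chain uses every element of $F$ and satisfies $\|y_j\|\geq\|y_0\|$ for all $j$, then $\|y_0\|\leq R$. Given such a chain, list $F$ as $f_1,\dots,f_r$ in order of first use, and set $U_i:=\spn\{f_1,\dots,f_i\}$. We construct bounds $\|P_{U_i}y_0\|\leq R_i$ that depend only on $C$, $M'$ and the ordered set $F$, starting with $R_0:=0$.

Suppose that $R_{i-1}$ is known, and let $j$ be the first index with $y_{j+1}-y_j=f_i$. The chain $(y_0,\dots,y_j)$ does not use $f_i$, so $\|y_j\|^2\leq\|y_0\|^2+M'$. Since $y_j-y_0\in U_{i-1}$, we get $\|P_{U_{i-1}}y_j\|^2\leq R_{i-1}^2+M'$, and hence $\|y_j-y_0\|\leq2R_{i-1}+\sqrt{M'}$. Furthermore,
\begin{equation}
-M'\leq\|y_{j+1}\|^2-\|y_j\|^2=2\scal{y_j}{f_i}+\|f_i\|^2\leq2C+\|f_i\|^2.
\end{equation}
Together these estimates bound $|\scal{y_0}{f_i}|$. As $y\mapsto\|P_{U_{i-1}}y\|+|\scal{y}{f_i}|$ is a norm on $U_i$, we obtain $R_i$. The claim follows because $U_r=X$ and $F$ has finitely many orderings.

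Now consider a chain whose terms all have norm greater than $R$. By the claim, the part of it that starts at a term of least norm omits an element of $F$. Hence $\|y_n\|^2\leq\|y_0\|^2+M'$. For any other chain, apply this to the terms, if there are any, that follow its last term of norm at most $R$. We see that $M:=M'+(R+\max_{f\in F}\|f\|)^2$ works.
\end{proof}

\begin{proposition}
\label{p:bounded}
The following hold for every starting point:
\begin{enumerate}
\item\label{p:bounded_z}
$(x_n-nv)_\nnn$ is bounded. In particular, $(x_n)_\nnn$ is bounded if and only if $A\cap\conv B\neq\varnothing$.
\item\label{p:bounded_J}
$k(n)\in J$ for all sufficiently large $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:bounded_z}: Let $n\in\NN^*$, $k:=k(n+1)$ and $j\in J$. Lemma~\ref{l:basic} gives
\begin{equation}
\|w_k+Qz_n\|^2\leq\|P_A(b_j-b_{k(n)})\|^2+\|w_j+Qz_n\|^2.
\end{equation}
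Hence $\scal{Qz_n}{w_k-w_j}\leq C$, where $2C:=(\operatorname{diam}B)^2+\max_i\|w_i\|^2$. Averaging over $j$ with weights $\lambda\in\Pi$ yields $\scal{Qz_n}{w_k}\leq C$. By Lemma~\ref{l:basic}\ref{l:basic_z} and Lemma~\ref{l:perceptron}, $(Qz_n)_\nnn$ is bounded. The sequence $(P_Az_n)_\nnn$ takes only finitely many values.

\ref{p:bounded_J}: Let $i\notin J$. Then $-w_i$ is not a nonnegative combination of $w_1,\dots,w_m$, since normalizing such a relation would give $\lambda\in\Pi$ with $\lambda_i>0$. By Farkas' lemma, there exists $y\in X$ such that $\scal{y}{w_j}\geq0$ for all $j$ and $\scal{y}{w_i}>0$. The bounded sequence $(\scal{y}{Qz_n})_\nnn$ is nondecreasing, and it grows by $\scal{y}{w_i}$ whenever $i$ is selected. So $i$ is selected only finitely often.
\end{proof}

\section{Affine subspace and finitely many points: characterization of cycling}
\label{s:cycling}

\begin{theorem}[cycling and rational polytopes]
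\label{t:cycling}
The following hold:
\begin{enumerate}
\item\label{t:cycling_suff}
If every vertex of $\Pi$ lies in $\QQ^m$, then $(x_n-nv)_\nnn$ cycles for every starting point.
\item\label{t:cycling_nec}
If $(x_n-nv)_\nnn$ cycles for some starting point, then $\Pi\cap\QQ^m\neq\varnothing$.
\item\label{t:cycling_slide}
If $A\neq\{0\}$ and some vertex of $\Pi$ is not in $\QQ^m$, then for every starting point there is a slide of $B$ for which $(x_n-nv)_\nnn$ does not cycle.
\end{enumerate}
Consequently, when $A\neq\{0\}$, the DR sequence cycles for every starting point and every slide of $B$ if and only if $A\cap\conv B\neq\varnothing$ and all vertices of $\Pi$ are rational.
\end{theorem}
\begin{proof}
\ref{t:cycling_suff}: Regard $\Pi$ as a subset of $\RR^J$, and define $W\colon\RR^J\to X\colon\mu\mapsto\sum_{j\in J}\mu_jw_j$. By convexity, $\Pi$ contains a vector $\lambda^*$ with $\lambda_j^*>0$ for all $j\in J$. If $\mu\in\ker W$ and $t$ is large, then $\mu+t\lambda^*$ is a positive multiple of an element of $\Pi$. Hence $\ker W$ is spanned by the vertices of $\Pi$, which are rational. It follows that $\ker W=\ker E$ for some integer matrix $E$. Therefore $E\mu$ determines $W\mu$, and $\|E\mu\|\leq c\|W\mu\|$ for some constant $c$. Since $E\mu$ is an integer vector when $\mu\in\ZZ^J$, every bounded subset of $W(\ZZ^J)$ is finite.

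By Proposition~\ref{p:bounded}\ref{p:bounded_J}, there exists $n_0\in\NN^*$ such that $k(n)\in J$ for all $n\geq n_0$. For these $n$,
\begin{equation}
Qz_n\in Qz_{n_0}+W(\ZZ^J)\quad\text{and}\quad P_Az_n\in P_AB.
\end{equation}
Since $(z_n)_\nnn$ is bounded, it takes finitely many values. For $n\geq n_0$, the index $k(n+1)$ is the largest minimizer of \eqref{e:cost2} over $J$, and on $J$ the last term of \eqref{e:cost2} vanishes. Thus $z_{n+1}$ is obtained from $z_n$ by a map that does not depend on $n$. So $(z_n)_\nnn$ cycles.

\ref{t:cycling_nec}: Suppose that $z_{n+p}=z_n$ with $p\in\NN^*$. Let $q_i$ be the number of occurrences of $i$ among $k(n+1),\dots,k(n+p)$. By Lemma~\ref{l:basic}\ref{l:basic_z}, $\sum_iq_iw_i=0$, and so $(q_1,\dots,q_m)/p\in\Pi$.

\ref{t:cycling_slide}: Let $\lambda\notin\QQ^m$ be a vertex of $\Pi$, and set $I:=\menge{i}{\lambda_i>0}$ and $B_I:=\menge{b_i}{i\in I}$. If $\mu\in\Pi$ vanishes outside $I$, then $\lambda\pm\varepsilon(\mu-\lambda)\in\Pi$ for small $\varepsilon>0$, whence $\mu=\lambda$. Since $v\in\conv QB_I\subseteq\conv QB$, the pair $(A,B_I)$ has the same vector $v$, and its polytope is $\{(\lambda_i)_{i\in I}\}$. Let $(x_n)_\nnn$ be the DR sequence for $(A,B_I)$ with the given starting point. Then $(z_n)_\nnn$ is bounded and, by \ref{t:cycling_nec}, does not cycle.

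Pick $a\in A\setminus\{0\}$. Set $b_j':=b_j$ for $j\in I$ and $b_j':=b_j+\rho a$ for $j\notin I$. For large $\rho$ this is a slide $B'$ of $B$. Evaluate \eqref{e:cost2} with $b_j'$ in place of $b_j$, using Lemma~\ref{l:basic}\ref{l:basic_v}. For $j\in I$, the value is bounded independently of $n$ and $\rho$. For $j\notin I$, it is at least $\|P_A(b_j-z_n)+\rho a\|^2$, which tends to $+\infty$ with $\rho$, uniformly in $n$. Hence, for large $\rho$, $(x_n)_\nnn$ is also the DR sequence for $(A,B')$.

The last assertion follows from \ref{t:cycling_suff}, \ref{t:cycling_slide} and Proposition~\ref{p:bounded}\ref{p:bounded_z}, because slides change neither $v$ nor $\Pi$.
\end{proof}

When $\Pi$ is a single point, slides are not needed.

\begin{corollary}[unique weights]
\label{c:simplex}
Suppose that $\Pi=\{\lambda\}$, as is the case when $Qb_1,\dots,Qb_m$ are affinely independent. If $\lambda\in\QQ^m$, then $(x_n-nv)_\nnn$ cycles for every starting point. Otherwise it cycles for none.
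\end{corollary}
\begin{proof}
Combine parts \ref{t:cycling_suff} and \ref{t:cycling_nec} of Theorem~\ref{t:cycling}.
\end{proof}

For a hyperplane that strictly separates $b_1$ from $b_2$, we have $v=0$, and $\lambda$ is proportional to $(d_A(b_2),d_A(b_1))$. This case of Corollary~\ref{c:simplex} is \cite[Theorem~4.1]{BDL19}.

\begin{corollary}[hyperplanes]
\label{c:hyperplane}
Suppose that $A$ is a hyperplane and that $B$ meets both open halfspaces bounded by $A$. Then the DR sequence cycles for every starting point and every slide of $B$ if and only if $d_A(b)/d_A(b')\in\QQ$ for all $b,b'\in B\setminus A$.
\end{corollary}
\begin{proof}
Here $v=0$, and $\Pi$ is a hyperplane section of the standard simplex. Each $b_i\in A$ contributes a standard unit vector as a vertex. Each pair $b_i,b_j$ on opposite sides of $A$ contributes a vertex with two nonzero entries, whose ratio is $d_A(b_j)/d_A(b_i)$. There are no other vertices. So the vertices are rational exactly when the nonzero distances are commensurable, and Theorem~\ref{t:cycling} applies. (Here, as in that theorem, the ``only if'' part is asserted for $A\neq\{0\}$, that is, for $\dim X\geq2$.)
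\end{proof}

\begin{corollary}[rational data]
\label{c:rational}
Suppose that $A\subseteq\RR^d$ is the nonempty solution set of a system of linear equations with rational data, not necessarily homogeneous, and that $B\subseteq\QQ^d$. If $A\cap\conv B\neq\varnothing$, then the DR sequence cycles for every $x_0\in\RR^d$. Otherwise $\|x_n\|\to+\infty$ for every $x_0\in\RR^d$.
\end{corollary}
\begin{proof}
Translate by a rational point of $A$. Then $Q$ is a rational matrix. If $v=0$, then $\Pi$ is defined by rational constraints, and Theorem~\ref{t:cycling}\ref{t:cycling_suff} applies. If $v\neq0$, use Proposition~\ref{p:bounded}\ref{p:bounded_z}.
\end{proof}

For $B=\{0,1\}^d$, this says that the algorithm ends in a cycle, possibly a fixed point, exactly when the linear programming relaxation is feasible.

\section{Hyperplane and doubleton: closed forms without restrictions}
\label{s:closed}

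In this section, $u$ is a unit vector and
\begin{empheq}[box=\mybluebox]{equation}
A=\{u\}^\perp,\quad B=\{b_1,b_2\},\quad \beta_1:=\scal{b_1}{u}<0<\beta_2:=\scal{b_2}{u}.
\end{empheq}
We set
\begin{empheq}[box=\mybluebox]{equation}
L:=\beta_2-\beta_1,\quad h:=\frac{\|P_A(b_1-b_2)\|^2}{L},\quad
\tau_1:=-\frac{\beta_1+\beta_2+h}{2},\quad \tau_2:=\tau_1+h.
\end{empheq}
In this notation, \cite[Theorem~5.1]{BDL19} assumes that $h\leq\beta_1+\beta_2$ and that $x_1$ lies in one of two given segments. We make neither assumption.

Let $Y:=\{1,2\}\times\RR$. For $y=(k,t)\in Y$ and $s\in\RR$, write $y+s:=(k,t+s)$ and $\iota(y):=P_Ab_k+tu$. Define $f\colon Y\to Y$ by
\begin{equation}
\label{e:f}
f(k,t):=\begin{cases}(1,t+\beta_1)&\text{if } t>\tau_k,\\ (2,t+\beta_2)&\text{if } t\leq\tau_k.\end{cases}
\end{equation}
Put $t_n:=\scal{x_n}{u}$. Since $(t+\beta_2)^2-(t+\beta_1)^2=L(2t+\beta_1+\beta_2)$, it follows from \eqref{e:DR} and \eqref{e:cost} that
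\begin{equation}
\label{e:orbit}
(\forall n\in\NN^*)\quad x_n=\iota(k(n),t_n)\quad\text{and}\quad (k(n+1),t_{n+1})=f(k(n),t_n).
\end{equation}
The only discontinuities of $f$ are $c_1:=(1,\tau_1)$ and $c_2:=(2,\tau_2)$. With $\TT:=\RR/L\ZZ$ and $\pi\colon Y\to\TT\colon(k,t)\mapsto t+L\ZZ$, we have
\begin{equation}
\label{e:factor}
(\forall y\in Y)\quad\pi(f(y))=\pi(y)+\beta_1.
\end{equation}
For $E\subseteq Y$ and $\theta\in\TT$, the \emph{fibre} of $E$ over $\theta$ is $E_\theta:=E\cap\pi^{-1}(\theta)$. We call $E$ \emph{elementary} if it is a finite union of bounded intervals $\{k\}\times\left]p,q\right]$. Finite intersections of elementary sets are elementary, and so are their images under $f$. If $\beta_1/\beta_2\notin\QQ$, then the rotation in \eqref{e:factor} is irrational, so an orbit of $f$ meets each fibre at most once.

The first lemma is a finite type property of the kind found by Boshernitzan and Kornfeld \cite{BK95}. Its proof adapts the use of a rotation factor in \cite{ANST10} and \cite[Theorems~2.1 and~2.4]{Vol17}.

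\begin{lemma}
\label{l:attractor}
Suppose that $\beta_1/\beta_2\notin\QQ$. Then there is a nonempty elementary set $\Omega$ such that $f$ maps $\Omega_\theta$ bijectively onto $\Omega_{\theta+\beta_1}$ for every $\theta\in\TT$, and the orbit of any $(k,t)\in Y$ enters $\Omega$ within $O(1+|t|)$ steps.
\end{lemma}
\begin{proof}
Set $K:=\{1,2\}\times\left]\tau_1+\beta_1,\tau_2+\beta_2\right]$. A downward step of $f$ ends above $\tau_1+\beta_1$, and an upward step ends at or below $\tau_2+\beta_2$. Points above $K$ move down, and points below $K$ move up. Hence $f(K)\subseteq K$, and the orbit of $(k,t)$ enters $K$ within $O(1+|t|)$ steps.

Let $\nu_n(\theta)$ be the cardinality of the fibre of $f^n(K)$ over $\theta$. Each $\nu_n$ is a left-continuous step function. From $\nu_0\geq1$, $f(K)\subseteq K$ and \eqref{e:factor}, we get
\begin{equation}
\label{e:nu}
\nu_{n+1}(\theta)\leq\nu_n(\theta)\quad\text{and}\quad 1\leq\nu_{n+1}(\theta+\beta_1)\leq\nu_n(\theta).
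\end{equation}
Let $\ell$ be the least value of $\nu_n(\theta)$ over all $n$ and $\theta$. Then $\nu_{n_1}=\ell$ on some open arc $I$, for some $n_1$. Since the rotation is irrational, finitely many arcs $I,I+\beta_1,\dots,I+n_2\beta_1$ cover $\TT$. By \eqref{e:nu}, $\nu_n\equiv\ell$ for $n\geq n_1+n_2$. Thus $\Omega:=f^{n_1+n_2}(K)$ satisfies $f(\Omega)=\Omega$, and each of its fibres has $\ell$ points. The surjections $f\colon\Omega_\theta\to\Omega_{\theta+\beta_1}$ are therefore bijections.
\end{proof}

\begin{lemma}
\label{l:unique}
Suppose that $\beta_1/\beta_2\notin\QQ$. Then any two nonempty elementary sets that $f$ maps into themselves have a common point.
\end{lemma}
\begin{proof}
For $s\in\RR$, define $f_s$ by \eqref{e:f} with $\tau_2$ replaced by $\tau_2+s$. We first claim that a nonempty elementary set $E$ with $f_s(E)\subseteq E$ has $c_1$ or $c_2+s$ in its interior. Otherwise $f_s$ translates each connected component of $E$ into a component. Some iterate of $f_s$ then translates a bounded component into itself, and so fixes it pointwise. This is impossible because $f_s$ also satisfies \eqref{e:factor}.

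Now suppose that $E_1$ and $E_2$ are disjoint, nonempty and elementary, with $f(E_i)\subseteq E_i$. By the claim, after relabelling there exists $\varepsilon>0$ such that $c_i+r\in E_i$ whenever $i\in\{1,2\}$ and $|r|\leq\varepsilon$. Both sets meet $\{1\}\times\RR$, since an orbit that stays in $\{2\}\times\RR$ is unbounded. Hence
\begin{equation}
Z:=\menge{s\in\RR}{E_1\cap(E_2+s)\neq\varnothing}
\end{equation}
is nonempty, and $0\notin Z$. Choose $s\in Z$ with $|s|<\varepsilon+\inf_{s'\in Z}|s'|$.

Let $|r|\leq|s|$. Then there exists $r'\notin Z$ with $|r-r'|\leq\varepsilon$. We have $c_2+r\in E_2+r'$ and $c_1-r+r'\in E_1$. As $E_1$ and $E_2+r'$ are disjoint, it follows that
\begin{equation}
\label{e:avoid}
c_2+r\notin E_1\quad\text{and}\quad c_1-r\notin E_2\qquad\text{whenever } |r|\leq|s|.
\end{equation}
Consequently, $f_s(y)=f(y)$ for $y\in E_1$, and $f_s(y+s)=f(y)+s$ for $y\in E_2$. So $f_s$ maps the nonempty elementary set $E_1\cap(E_2+s)$ into itself. By \eqref{e:avoid}, this set contains neither $c_1$ nor $c_2+s$, which contradicts the claim.
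\end{proof}

The key step is to reassemble $\Omega$ so that the discontinuities of $f$ disappear.

\begin{lemma}
\label{l:glue}
Suppose that $\beta_1/\beta_2\notin\QQ$. Then $\Omega$ can be cut into finitely many intervals, and these can be joined end to end into finitely many oriented circles, so that $f$ and $\pi$ become orientation-preserving local isometries.
\end{lemma}
\begin{proof}
Obtain $\Omega^+$ from $\Omega$ by replacing each interval $\left]p,q\right]$ by $\left[p,q\right[$. Define $f_+$ as in \eqref{e:f}, but with the cases $t\geq\tau_k$ and $t<\tau_k$. For $\theta\in\TT$, $y\in Y$ and all sufficiently small $\varepsilon>0$,
\begin{subequations}
\label{e:sides}
\begin{align}
\Omega_{\theta-\varepsilon}&=\Omega_\theta-\varepsilon, & f(y-\varepsilon)&=f(y)-\varepsilon,\\
\Omega_{\theta+\varepsilon}&=\Omega^+_\theta+\varepsilon, & f(y+\varepsilon)&=f_+(y)+\varepsilon.
\end{align}
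\end{subequations}
Hence $f_+$ maps $\Omega^+_\theta$ bijectively onto $\Omega^+_{\theta+\beta_1}$. Below, negative powers of $f$ and $f_+$ refer to their restrictions to $\Omega$ and $\Omega^+$.

Let $\Sigma\subseteq\TT$ be the finite set of images under $\pi$ of $c_1$, $c_2$ and the endpoints of the intervals of $\Omega$. If $\theta\notin\Sigma$, then $\Omega_\theta=\Omega^+_\theta$, and $f=f_+$ on this fibre. For any $\theta$, we have $\theta+n\beta_1\notin\Sigma$ when $|n|$ is large. Therefore, for $y\in\Omega_\theta$, the points
\begin{equation}
\sigma(y):=f_+^{\,n}f^{-n}(y)\quad\text{and}\quad\sigma'(y):=f_+^{-n}f^{n}(y)
\end{equation}
are well defined and independent of $n$ for large $n$. Both $\sigma$ and $\sigma'$ map $\Omega_\theta$ bijectively onto $\Omega_\theta^+$, and
\begin{equation}
\label{e:intertwine}
\sigma\circ f=f_+\circ\sigma.
\end{equation}

\emph{Step 1: $\sigma=\sigma'$.}
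Consider the permutation $\kappa_\theta:=(\sigma')^{-1}\sigma=f^{-n}f_+^{\,2n}f^{-n}$ of $\Omega_\theta$, where $n$ is large. It fixes every point whose two-sided $f$-orbit in $\Omega$ avoids $c_1$ and $c_2$, because $f_+=f$ along such an orbit. Each orbit meets $\Omega_\theta$ at most once. So if $\kappa_\theta$ is not the identity, then it is the transposition of a point of the orbit of $c_1$ with a point of the orbit of $c_2$. In particular,
\begin{equation}
\label{e:odd}
\kappa_\theta\neq\Id\quad\implies\quad\kappa_\theta\text{ is odd and }\theta\in\pi(c_1)+\ZZ\beta_1.
\end{equation}
Order all fibres lexicographically. Let $\eta(\theta)$ and $\eta_+(\theta)$ be the signs of the bijections $f\colon\Omega_\theta\to\Omega_{\theta+\beta_1}$ and $f_+\colon\Omega^+_\theta\to\Omega^+_{\theta+\beta_1}$ with respect to these orders. By \eqref{e:sides}, $\eta$ is a left-continuous step function from $\TT$ to $\{-1,1\}$ whose right limit is $\eta_+$. Such a function changes sign an even number of times around the circle. Thus $\Delta:=\menge{\theta\in\TT}{\eta(\theta)\neq\eta_+(\theta)}$ has even cardinality. For large $n$,
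\begin{equation}
\operatorname{sgn}\kappa_\theta=\prod_{j=-n}^{n-1}\eta(\theta+j\beta_1)\,\eta_+(\theta+j\beta_1)=(-1)^{|\Delta\cap(\theta+\ZZ\beta_1)|}.
\end{equation}
Hence the number of cosets $\theta+\ZZ\beta_1$ on which $\kappa_\theta$ is odd is even. By \eqref{e:odd}, this number is at most one, so it is zero. Using \eqref{e:odd} again, we conclude that every $\kappa_\theta$ is the identity.

\emph{Step 2: joining the intervals.}
Let $y\in\Omega_\theta$. Then $\sigma(y)=y$ unless $\theta-\NN\beta_1$ meets $\Sigma$, and $\sigma'(y)=y$ unless $\theta+\NN\beta_1$ meets $\Sigma$. There are only finitely many $\theta$ for which both sets meet $\Sigma$. By Step~1, $\sigma$ moves only finitely many points.

Cut $\Omega$ into finitely many disjoint intervals $\left]p_i,q_i\right]\subseteq Y$ such that $\sigma$ fixes each $\left]p_i,q_i\right[$ pointwise. Since $\sigma\colon\Omega\to\Omega^+$ is bijective, it maps the right endpoints bijectively onto the left endpoints. Let the interval that ends at $q_i$ be followed by the interval that begins at $\sigma(q_i)$. This turns $\Omega$ into a disjoint union of finitely many oriented circles.

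On these circles, moving from $y$ by a small distance $\varepsilon$ leads backwards to $y-\varepsilon$ and forwards to $\sigma(y)+\varepsilon$. By \eqref{e:sides} and \eqref{e:intertwine},
\begin{equation}
f(y-\varepsilon)=f(y)-\varepsilon\quad\text{and}\quad f(\sigma(y)+\varepsilon)=\sigma(f(y))+\varepsilon.
\end{equation}
So $f$ is an orientation-preserving local isometry. The same is true of $\pi$, because $\pi\circ\sigma=\pi$.
\end{proof}

\begin{theorem}[closed forms for every irrational doubleton]
\label{t:closed}
Suppose that $d_A(b_1)/d_A(b_2)\notin\QQ$. Then there exist $e,g,q\in\NN^*$, $\omega\in g\beta_1+L\ZZ$, real numbers $s_i$, and vectors $p_r,d_{r,i}\in X$, all depending only on $A$ and $B$, such that the maps
\begin{equation}
\label{e:Phi}
\Phi_r\colon\RR\to X\colon s\mapsto p_r+su+\sum_{i=1}^q\left\lceil\frac{s-s_i}{eL}\right\rceil d_{r,i}\qquad(0\leq r<g)
\end{equation}
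are $eL$-periodic and the following hold:
\begin{enumerate}
\item\label{t:closed_form}
For every starting point $x_0$, there exist $\xi\in\RR$ and an index $n_0=O(1+d_A(x_0))$ such that
\begin{equation}
(\forall\nnn)(\forall r\in\{0,\dots,g-1\})\quad x_{n_0+gn+r}=\Phi_r(\xi+n\omega).
\end{equation}
\item\label{t:closed_attr}
The set $\Lambda:=\bigcup_r\Phi_r(\RR)$ is a finite union of segments of total length $egL$. Every DR sequence eventually lies in $\Lambda$ and is uniformly distributed there with respect to length. In particular, its set of cluster points is $\overline\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Being a bijective local isometry, $f$ maps each circle of Lemma~\ref{l:glue} isometrically onto one of these circles. The circles are elementary sets, so by Lemma~\ref{l:unique} they are permuted in a single cycle. Let $g$ be their number, and let $C_0$ be one of them.

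Since $\pi\colon C_0\to\TT$ is a local isometry, $C_0$ has length $eL$ with $e\in\NN^*$. Choose a unit speed parametrization $\Psi\colon\RR\to C_0$ with $\pi(\Psi(s))=s+L\ZZ$. The map $f^g$ is a rotation of $C_0$, say
\begin{equation}
\label{e:rot}
(\forall s\in\RR)\quad f^g(\Psi(s))=\Psi(s+\omega),
\end{equation}
and \eqref{e:factor} gives $\omega\in g\beta_1+L\ZZ$.

Set $\Phi_r:=\iota\circ f^r\circ\Psi$. Then $s\mapsto\Phi_r(s)-su$ is a left-continuous step function whose jumps repeat with period $eL$. Let $s_1,\dots,s_q$ be the points of $\left[0,eL\right[$ at which one of these $g$ functions jumps, and let $d_{r,i}$ be the jump of $\Phi_r$ at $s_i$. The sum in \eqref{e:Phi} is a left-continuous step function with the same jumps. Hence \eqref{e:Phi} holds for a suitable $p_r$.

\ref{t:closed_form}: By Lemma~\ref{l:attractor} and \eqref{e:orbit}, $(k(n_0),t_{n_0})\in C_0$ for some $n_0=O(1+d_A(x_0))$. Write this point as $\Psi(\xi)$ and use \eqref{e:rot}.

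\ref{t:closed_attr}: We have $\Lambda=\iota(\Omega)$, and $\Omega$ has length $egL$. The map $\iota$ is injective on $\Omega$. This is clear if $h>0$. If $h=0$, then $\iota(y)=\iota(y')$ implies $f(y)=f(y')$, and $f$ is injective on $\Omega$. Finally, $\omega/(eL)$ is irrational, so $(\xi+n\omega)_\nnn$ is uniformly distributed modulo $eL$ by Weyl's theorem. Now apply \ref{t:closed_form}.
\end{proof}

The rational case can also be made more precise.

\begin{proposition}
\label{p:periods}
Suppose that $d_A(b_1)/d_A(b_2)\in\QQ$. As $x_0$ ranges over $X$, the least eventual period of $(x_n)_\nnn$ takes at most two values.
\end{proposition}
\begin{proof}
Write $\beta_1=-a\delta$ and $\beta_2=b\delta$ with $\delta>0$ and coprime $a,b\in\NN^*$. Set $y_n:=\lceil(t_n-\tau_1)/\delta\rceil$. The number $\zeta:=y_n-(t_n-\tau_1)/\delta\in\left[0,1\right[$ does not depend on $n$. So $(k(n),y_n)$ obeys \eqref{e:f} with steps $-a,b$ and thresholds $0,H$, where $H:=\lfloor\zeta+h/\delta\rfloor$. Since $t_n-t_{n-1}$ determines $k(n)$, this sequence has the same least eventual period as $(x_n)_\nnn$. As $H$ takes at most two values, it suffices to show that $H$ determines the period.

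Every cycle contains a state $(1,y)$ with $-a<y\leq0$. These values $y$ are the numbers $y(j):=jb-a\lceil jb/a\rceil$, and $y(j)=y(j')$ if and only if $j\equiv j'\pmod a$. From $(1,y(j))$, the orbit makes $\lfloor(H-y(j))/b\rfloor+1$ upward steps and then descends to $(1,y(G(j)))$, where
\begin{equation}
G(j):=j+\left\lfloor\frac{H-y(j)}{b}\right\rfloor+1=\left\lfloor\frac{H+a\lceil jb/a\rceil}{b}\right\rfloor+1.
\end{equation}
The map $G\colon\ZZ\to\ZZ$ is nondecreasing, and $G(j+a)=G(j)+a$. As in Poincar\'e's theory of the rotation number, $\lim_n G^n(j)/(na)$ is therefore independent of $j$. It is rational; write it as $P/M$ in lowest terms.

Let $(1,y(j))$ lie on a cycle. Then $G^{M'}(j)=j+P'a$ for some $M',P'\in\NN^*$, and every such pair is a multiple of $(M,P)$. Thus $j$ is a periodic point of the nondecreasing map $G^M-Pa$, and so a fixed point. The cycle therefore has exactly $Pa$ upward steps. It must then have $Pb$ downward steps, and its period is $P(a+b)$.
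\end{proof}

Two values can occur: when $a=b=1$, the period is $2(H+1)$. The next example gives the closed form explicitly on an infinite family of parameter ranges. The range $N=1$ is that of \cite[Theorem~5.1]{BDL19}.

\begin{example}
\label{ex:windows}
Suppose that $(N-1)\beta_2\leq h\leq N\beta_2+\beta_1$, where $N\in\NN^*$. For any starting point, there exists $n_0\in\NN^*$ such that $k(n_0)=1$ and $\xi:=t_{n_0}-\tau_1\in\left]\beta_1,0\right]$. Let $\chi_n$ be the representative of $\xi+n\beta_1$ modulo $NL$ in $\left]\beta_1,\beta_1+NL\right]$. Then
\begin{equation}
(\forall\nnn)\quad x_{n_0+n}=P_Ab_k+\left(\tau_1+\chi_n-L\max\left\{0,\left\lceil\frac{N\beta_2-\chi_n}{\beta_1}\right\rceil\right\}\right)u,
\end{equation}
where $k=2$ if $\chi_n>N\beta_2+\beta_1$, and $k=1$ otherwise.
\end{example}
\begin{proof}
By boundedness, the index switches from $2$ to $1$ at some time, and the descent that follows ends at a suitable $n_0$. Since $\xi+(N-1)\beta_2\leq h<\xi+N\beta_2$, exactly $N$ upward steps come next. For $1\leq n\leq N$, we have $\chi_n=\xi+n\beta_1+NL>N\beta_2+\beta_1$, and the ceiling equals $N-n$. The formula then gives the correct height $\tau_1+\xi+n\beta_2$. During the next descent, $\chi_n=t_{n_0+n}-\tau_1\leq N\beta_2+\beta_1$, and the maximum is $0$. The descent ends when $\chi_n\in\left]\beta_1,0\right]$, and the argument repeats.
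\end{proof}

\begin{example}[one circle is not always enough]
Suppose that $\beta_1=-1$, $\beta_2=\sqrt5$ and $h=4$. Then Theorem~\ref{t:closed} does not hold with $g=1$.
\end{example}
\begin{proof}
Consider the points $(1,\tau_1+s)$ with $s\in I:=\left]3\sqrt5-7,\,2\sqrt5-4\right]$. If $s\leq0$, then the orbit first returns to this set after $2$ upward and $4$ downward steps, at $s+2\sqrt5-4$. If $s>0$, then it first returns after $1$ downward, $3$ upward and $6$ downward steps, at $s+3\sqrt5-7$. The return map is an irrational rotation of $I$, so the corresponding segment lies in $\overline\Lambda$. Both return times are even, so a DR sequence visits this segment only at times of one parity. If $g$ were $1$, then both $(x_{2n})_\nnn$ and $(x_{2n+1})_\nnn$ would be uniformly distributed in $\Lambda$.
\end{proof}

\begin{remark}
We add two comments on Theorem~\ref{t:closed}.
\begin{enumerate}
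\item
The map $f$ is closely related to the double rotations of Suzuki, Ito and Aihara \cite{SIA05}. Double rotations of finite type are known to induce rotations; see \cite[Proposition~4]{BT03} and \cite{AFHS21}. A formula for $x_n$ in terms of $n$ requires a description of $f$ itself rather than of a return map, and Lemma~\ref{l:glue} supplies it.
\item
Let $(A,B)$ be as in Section~\ref{s:setup}, with $J=\{1,2\}$ and $w_1\neq0$. Then $w_j=\beta_ju$ for $j\in J$, where $u\in A^\perp$ is a unit vector and $\beta_1<0<\beta_2$. By Lemma~\ref{l:basic} and Proposition~\ref{p:bounded}\ref{p:bounded_J}, $(k(n),\scal{z_n}{u})$ eventually follows $f$, and $z_n-\iota(k(n),\scal{z_n}{u})$ is eventually constant. So this section also describes $(x_n-nv)_\nnn$, up to a constant vector, for such pairs in any codimension.
\end{enumerate}
\end{remark}

\section{Hyperplane and three or more points}
\label{s:three}

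Let $0=\alpha_0<\alpha_1<\dots<\alpha_p=1$ and $\gamma_1,\dots,\gamma_p\in\left[0,1\right[$. Consider the map $S$ of $\left[0,1\right[$ given by
\begin{empheq}[box=\mybluebox]{equation}
S(s):=s+\gamma_j \bmod 1\quad\text{for } s\in\left[\alpha_{j-1},\alpha_j\right[.
\end{empheq}
Every interval translation map \cite{BK95}, and in particular every interval exchange, has this form.

\begin{theorem}[realization of interval translation maps]
\label{t:universal}
Let $A=\{u\}^\perp$ with $\|u\|=1$. Suppose that $\dim X\geq3$, or that $\dim X=p=2$. Then there exist a set $B\subseteq X\setminus A$ of $p+1$ points and a number $V>0$ such that, with $\Gamma(s):=-(V+s)u$, the following hold:
\begin{enumerate}
\item\label{t:universal_return}
For $s\in\left[0,1\right[$, the DR sequence starting at $\Gamma(s)$ first returns to $\Gamma(\left[0,1\right[)$ at $\Gamma(S(s))$. The return times are bounded.
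\item\label{t:universal_enter}
Every DR sequence meets $\Gamma(\left[0,1\right[)$.
\end{enumerate}
In particular, all DR sequences cycle if and only if all orbits of $S$ cycle.
\end{theorem}
\begin{proof}
Choose distinct unit vectors $e_1,\dots,e_p\in A$, and let $N$ be a large integer. Set $\beta_0:=-1$ and
\begin{equation}
\label{e:heights}
\beta_j:=p+2+\frac{j-\gamma_j}{N}\quad(1\leq j\leq p),\qquad 2V:=N(p+2)+p-1.
\end{equation}
Then $\beta_0<\beta_1<\dots<\beta_p$, and
\begin{equation}
\label{e:N}
N\beta_j\leq2V+1\quad\text{and}\quad(N+1)\beta_j>2V+3\qquad(1\leq j\leq p).
\end{equation}
Put $\rho_0:=0$. For $1\leq j\leq p$, define $\bar\alpha_j\in\left[0,1\right[$ and $\rho_j>0$ by
\begin{equation}
\bar\alpha_j:=\sum_{i=1}^j\frac{\beta_i-\beta_{i-1}}{\beta_j+1}\,\alpha_{i-1}
\quad\text{and}\quad
\rho_j^2:=1-\beta_j^2+2(\beta_j+1)(V+\bar\alpha_j).
\end{equation}
This is possible for large $N$, and $\rho_j\to+\infty$ as $N\to+\infty$. Let $B:=\{b_0,\dots,b_p\}$, where $b_0:=-u$ and $b_j:=\rho_je_j+\beta_ju$. We determine the index that \eqref{e:cost} selects at a point $P_Ab_k+tu$.

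\emph{Case 1}: $k=0$. Write $t=-V-s$ with $s\in\RR$. The value of \eqref{e:cost} at index $j$ is $\phi_j:=\rho_j^2+(t+\beta_j)^2$. The definition of $\rho_j$ gives
\begin{equation}
\phi_{j-1}-\phi_j=2(\beta_j-\beta_{j-1})(s-\alpha_{j-1})\qquad(1\leq j\leq p).
\end{equation}
So the selected index is $0$ if $s<0$, and it is $j$ if $s\in\left[\alpha_{j-1},\alpha_j\right[$.

\emph{Case 2}: $k=j\geq1$. The index $j$ is preferred to $0$ if and only if $(t+\beta_j)^2\leq\rho_j^2+(t-1)^2$, that is,
\begin{equation}
\label{e:theta}
t\leq\vartheta_j:=V+\bar\alpha_j+1-\beta_j.
\end{equation}
For $i\notin\{0,j\}$, the value of \eqref{e:cost} at $i$ minus its value at $j$ is
\begin{equation}
\|\rho_ie_i-\rho_je_j\|^2+(\beta_i-\beta_j)(2t+\beta_i+\beta_j).
\end{equation}
The first term is at least $\rho_i\rho_j\|e_i-e_j\|^2$, which tends to $+\infty$ with $N$. The second is bounded uniformly in $N$ for $|t|\leq V+1$, because $|\beta_i-\beta_j|\leq p/N$. We fix $N$ so large that all $\vartheta_j$ are positive and that, for $|t|\leq V+1$, only $j$ or $0$ can be selected.

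\ref{t:universal_return}: Let $s\in\left[\alpha_{j-1},\alpha_j\right[$. By Case~1, the index $j$ is selected at $\Gamma(s)$. By \eqref{e:N},
\begin{equation}
-V-s+(N-1)\beta_j\leq\vartheta_j<-V-s+N\beta_j\leq V+1.
\end{equation}
By Case~2, $j$ is selected exactly $N$ times in a row, and then $0$ is selected. By Case~1, the sequence now descends along $\RR u$ in unit steps until it reaches a point $\Gamma(s')$ with $s'\in\left[0,1\right[$. Modulo $1$, we have $s'\equiv s-N\beta_j\equiv s+\gamma_j$, so $s'=S(s)$. The return takes at most $N+2V+2$ steps.

\ref{t:universal_enter}: Every DR sequence is bounded by Proposition~\ref{p:bounded}. So the index $0$ and the nonzero indices both occur infinitely often. Hence $k(n)=j\geq1$ and $k(n+1)=0$ for some $n\in\NN^*$. By \eqref{e:theta}, $\scal{x_n}{u}>\vartheta_j>0$, and the sequence descends to $\Gamma(\left[0,1\right[)$ as before.
\end{proof}

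The first example shows that slides cannot be omitted from Theorem~\ref{t:cycling} or Corollary~\ref{c:hyperplane}, even when every point of $B$ is used infinitely often.

\begin{example}[cycling with irrational ratios]
\label{ex:irrational}
There are a line $A\subseteq\RR^2$ and three points, whose distances to $A$ have pairwise irrational ratios, such that every DR sequence ends in a cycle that uses all three points.
\end{example}
\begin{proof}
Let $\gamma\in\left]0,1/2\right[$ be irrational. Apply Theorem~\ref{t:universal} with $p=2$, $\alpha_1=1/2$, $\gamma_1=\gamma$ and $\gamma_2=1-\gamma$. Every orbit of $S$ enters $\left[1/2-\gamma,1/2+\gamma\right[$, where it has period two and uses both branches. By \eqref{e:heights}, the three distances are $1$ and $(4N+1\pm\gamma)/N$.
\end{proof}

The second shows that Theorem~\ref{t:closed} does not extend to three points.

\begin{example}[neither cycles nor segments]
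\label{ex:cantor}
There are a line and three points in $\RR^2$ such that every DR sequence is bounded, does not cycle, and has a set of cluster points of Hausdorff dimension less than $0.67$.
\end{example}
\begin{proof}
Let $\alpha\in\left]0,1\right[$ satisfy $\alpha^3-\alpha^2-3\alpha+1=0$. Apply Theorem~\ref{t:universal} with $p=2$, $\alpha_1=1-\alpha$, $\gamma_1=\alpha$ and $\gamma_2=\alpha^2$. Since $1,\alpha,\alpha^2$ are linearly independent over $\QQ$, $S$ has no periodic point, and so no DR sequence cycles.

Boshernitzan and Kornfeld \cite{BK95} showed that the closure $C$ of $\bigcap_nS^n(\left[0,1\right[)$ is a Cantor set of Hausdorff dimension $0.6635\ldots$; see also \cite[Sections~2 and~5]{BT03}. The sets $S^n(\left[0,1\right[)$ are nested finite unions of intervals. Hence all but countably many cluster points of an orbit of $S$ lie in $C$. By Theorem~\ref{t:universal}, a tail of the DR sequence lies in finitely many translates of the image under $\Gamma$ of one orbit of $S$. So, apart from a countable set, its cluster points lie in finitely many translates of $\Gamma(C)$.
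\end{proof}

\section{Conclusion}
\label{s:conclusion}

The ratio of distances in the theorem of Bauschke, Dao and Lindstrom is the simplest instance of the polytope $\Pi$. For any finite set and any affine subspace of positive dimension, rationality of the vertices of $\Pi$ characterizes cycling, up to the drift, for all starting points and all slides. For a hyperplane separating two points, either all sequences cycle, with at most two periods, or all eventually follow one closed form on one attractor.

Two questions remain. The constants in Theorem~\ref{t:closed} come from a finite construction, and we have a formula for them only in the ranges of Example~\ref{ex:windows}. Also, we give no criterion for an individual set $B$ whose polytope has both a rational point and an irrational vertex. By Theorem~\ref{t:universal}, a criterion for all individual sets would have to settle the corresponding question for every interval translation map.

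\end{document}
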